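# Primacy Is Optional, up to a Point: A Sharp Threshold for Position Bias under Uniform Causal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowdhury (2026) models a causal transformer by uniform attention with residual connections, derives a primacy tail in its Jacobian, and concludes that the architecture makes this tail inevitable. The derivation treats every value matrix as a positive scalar. We determine how much of the conclusion survives when the matrices are arbitrary and paths can cancel. *Under uniform causal attention with bounded value matrices of gain $\gamma$ per layer, as the depth $H$ grows, the tail becomes unavoidable at context length $L=\exp\big((4/e+o(1))H/\gamma\big)$.*

Above this threshold, every choice of matrices gives some early token exponentially more influence than any token in the bulk. Below it, bounded invertible matrices of the same gain approximate any continuous influence profile on the tokens before the last, including a flat one. We find the corresponding threshold for every $\ell^p$ measure of influence. For initialization laws that are symmetric under a global sign flip, the constant $4/e$ becomes $2/e$. At $H=24$ and $L=2048$, explicit orthogonal layers scaled by $1/2$ are flat to within $0.1\%$, where the scalar model predicts a primacy ratio above $10^5$.

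The results concern Jacobian norms, not retrieval accuracy. The constructions correlate the layers, and they leave the spike at the final token in place.

## 1 Introduction

Language models often use the two ends of a prompt better than its middle [2]. Chowdhury [1] traces this behaviour to the untrained architecture. With uniform attention, a causal layer acts on positions by the Cesàro matrix. A path through $r$ attention layers then gives relative position $x$ the influence density $(\ln\frac1x)^{r-1}/(r-1)!$. Adding these densities produces a divergent *primacy tail* at the start of the prompt, and the purely residual path adds a *recency anchor* at the final token.

The step from this calculation to architectural inevitability is the assertion that the value matrices only rescale the profile [1, Appendix E]. However, different paths carry different products of value matrices, and these products can cancel. If primacy belongs to the architecture, it should hold for all weights that keep the layers active.

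We show that it does so for sufficiently long contexts, and we locate the boundary. Exactly one path passes through all $H$ attention layers. It contributes a monomial of degree $H-1$ in the variable $t=\ln(1/x)$, while all other paths contribute lower powers. Cancelling the tail is therefore a Chebyshev problem on an interval of length $\ln L$. The part that cannot be cancelled has size about

$$
\frac{\gamma^H}{(H-1)!}\Big(\frac{\ln L}{4}\Big)^{H-1}\approx\Big(\frac{e\gamma\ln L}{4H}\Big)^{H}.
$$

Two obstacles stand between this estimate and a sharp theorem. The continuous density is inaccurate at the first few tokens, where the tail is largest. Also, a small polynomial could require layers of vanishing or exploding norm. We overcome both, and our thresholds hold for the exact discrete Jacobian.

> **Scope.** We study the linear uniform-attention model of [1] with its value matrices retained. This model also gives the exact Jacobian of a softmax decoder without positional encoding at a constant prompt, provided the MLP Jacobians are invertible (Appendix E). The thresholds are asymptotic in depth. We do not dispute the empirical finding of [1] that independently initialized networks show primacy.

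## 2 Literature Review: When Primacy Is Known to Occur

**Nonnegative Transport.** Wu et al. [3] prove that attention-only rollout collapses onto the first token as depth grows, under boundedness assumptions. Herasimchyk et al. [4] add residual connections and characterize collapse by the total attention mixing. Chowdhury [1], the closest work to ours, gives closed forms for uniform attention. Xiang [5] solves a related linear model with positive, layer-dependent gains. In these models every path has nonnegative weight, so cancellation is excluded.

**Jacobians and Adjoints.** Duerinckx, Geshkovski and Rossi [6] derive a U-shaped retrieval profile for a causal particle system with a fixed interaction. Huan and Yuan [7] allow general weights and stress that causality alone need not force a U-shape. Their primacy criterion assumes a coercivity condition that prevents cancellation. Our lower bound needs no such condition, and our construction shows that its length requirement is optimal.

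**Inevitability Claims.** Wu, Guo and Yiu [8] argue that primacy is necessary in the sense that reversing some prompt changes the output. That statement does not bound the Jacobian profile.

**Extremal Polynomials.** Our basic tools are classical. We use the theorems of Chebyshev, Markov and Grace–Walsh–Szegő [9], and the method of placing zeros according to a weighted equilibrium measure [10]. Halmos [11] showed that the smallest monic polynomials in a fixed operator are governed by the capacity of its spectrum. Together with the spectrum of the Cesàro operator [12], this anticipates the critical gain $\gamma=1$ that we find for $p=2$. Our problem differs because the matrix is finite and the degree grows with the logarithm of its size.

## 3 The Exact Calculus with Value Matrices

### 3.1 The Discrete Model

Let $M$ be the Cesàro matrix, with $M_{ij}=1/i$ for $j\le i$ and $M_{ij}=0$ otherwise. Let $V=(V_1,\dots,V_H)$ be real $d\times d$ matrices, where $V_l$ combines the value and output maps of layer $l$. The network is

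$$
h^{(l)}_i=h^{(l-1)}_i+V_l\,\frac1i\sum_{j\le i}h^{(l-1)}_j .
$$

Its Jacobian blocks $J_{ij}=\partial h_i^{(H)}/\partial h_j^{(0)}$ are

$$
J_{ij}=\sum_{r=0}^H (M^r)_{ij}P_r,\qquad\text{where}\quad P(z)=(I+zV_H)\cdots(I+zV_1)=\sum_{r=0}^H P_rz^r. \tag{1}
$$

The model of [1] is the case $V_l=\gamma I$, up to an overall normalization.

Throughout, $\|A\|$ may be the operator norm, the normalized Frobenius norm $\|A\|_F/\sqrt d$, or a probe $\|A^\top u\|_2$ with $u$ a unit vector, as measured in [1]. Each is a seminorm bounded by $\|A\|_{\rm op}$, and each equals $1$ on orthogonal matrices. The **influence profile** at length $L$ and its norms are

$$
\rho(j)=L\,\|J_{Lj}\|\quad(1\le j<L),\qquad \|\rho\|_p=\Big(\frac1L\sum_{j<L}\rho(j)^p\Big)^{1/p},\qquad \|\rho\|_\infty=\max_{j<L}\rho(j).
$$

We exclude the recency anchor $J_{LL}=P(1/L)$, which is close to $I$ for bounded layers and $L\gg H$.

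A lower bound needs some measure of activity, since setting $V_2=\dots=V_H=0$ gives a flat profile. We define the **gain** of $V$ to be

$$
\|V_H\cdots V_1\|^{1/H}.
$$

If each $V_l$ is $\gamma_l>0$ times an orthogonal matrix, the gain is the geometric mean of the $\gamma_l$.

### 3.2 The Profile Polynomial

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and put

$$
\tau_{ij}=\sum_{m=j}^i\frac{\xi_m}{m},\qquad q(t)=\sum_{r=0}^{H-1}P_{r+1}\frac{t^r}{r!}.
$$

Then, exactly,

$$
i\,J_{ij}=\mathbb E\,q(\tau_{ij})\qquad(j<i). \tag{2}
$$

This is the Beta integral of [1, Appendix B] in probabilistic form. Appendix A gives a short proof. If $H$ is fixed, $L\to\infty$ and $j/L\to x>0$, then $\rho(j)$ tends to $\|q(\ln\frac1x)\|$.

## 4 The Two Sides of the Threshold

For $1\le p\le\infty$ and $\gamma,\theta>0$, define the rate

$$
\Lambda_p=\Lambda_p(\gamma,\theta)=\max_{0<s\le\theta}\Big[\ln\frac{e\gamma s}{4}-\frac{s}{2p}\Big]. \tag{3}
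$$

The maximum is attained at $s=\min(\theta,2p)$. The parameter $\theta$ plays the role of $(\ln L)/H$, and the sign of $\Lambda_p$ decides whether primacy is forced.

### 4.1 Side 1: Long Contexts (The Forced Tail)

**Theorem 1.** *Fix $p\in[1,\infty]$ and $\gamma,\theta,\varepsilon>0$. For all sufficiently large $H$, every $L\ge e^{\theta H}$, every width $d$, and every $V$ of gain at least $\gamma$,*

$$
\|\rho\|_p\ge e^{(\Lambda_p-\varepsilon)H}. \tag{4}
$$

*Suppose also that $\Lambda_p>0$, and fix $\Gamma>0$. There is $\eta>0$ such that, for all sufficiently large $H$, every such $V$ with $\max_l\|V_l\|_{\rm op}\le\Gamma$ satisfies*

$$
\max_{e^{-\eta H}L\le j<L}\rho(j)\le e^{-\eta H}\,\|\rho\|_p. \tag{5}
$$

For $p=\infty$, (5) says that some token in an exponentially small initial fraction of the prompt has exponentially more influence than every later non-final token outside that fraction. For finite $p$, the initial fraction carries a share at least $1-e^{-p\eta H}$ of $\sum_j\rho(j)^p$. The matrices need not be random, positive or commuting. The proof is in Appendix B.

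### 4.2 Side 2: Shorter Contexts (The Free Profile)

Call $V$ **$(\gamma,\kappa)$-regular** if each $V_l$ is $\gamma_l$ times a rotation, with $1/\kappa\le\gamma_l\le\kappa$ and $\prod_l\gamma_l=\gamma^H$. Such a network has gain exactly $\gamma$, and no layer is switched off in any direction.

**Theorem 2.** *Fix $p\in[1,\infty]$, $\gamma,\theta,\varepsilon>0$ and a continuous function $\varphi:[0,1]\to[0,\infty)$. There is $\kappa$ such that, for all sufficiently large $H$ and every even $d$, some $(\gamma,\kappa)$-regular $V$ satisfies*

$$
\big|\rho(j)-\varphi(j/L)\big|\le\varepsilon+\frac{\kappa}{L}+e^{(\Lambda_p+\varepsilon)H}\Big(\frac Lj\Big)^{1/p} \tag{6}
$$

*simultaneously for all $1\le j<L\le e^{\theta H}$. If $\varphi$ is constant, the first two terms on the right can be omitted.*

The proof is in Appendix C. The last term of (6) has $\ell^p$ norm at most $e^{(\Lambda_p+\varepsilon)H}(1+\theta H)^{1/p}$. So when $\Lambda_p<0$, every continuous profile can be approximated in $\ell^p$, including one that peaks in the middle. When $\Lambda_p>0$, taking $\varphi=1$ shows that the exponent in (4) is optimal.

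### 4.3 The Resulting Thresholds

Solving $\Lambda_p>0$ gives the following conditions.

| What the early tokens dominate | Forced for all bounded weights of gain $\gamma$ when |
|---|---|
| Peak influence ($p=\infty$) | $\theta>4/(e\gamma)$ |
| Squared influence ($p=2$) | $\gamma>1$, and $\theta$ exceeds the root in $(0,4)$ of $se^{-s/4}=4/(e\gamma)$ |
| Total influence ($p=1$) | $\gamma>2$, and $\theta$ exceeds the root in $(0,2)$ of $se^{-s/2}=4/(e\gamma)$ |

In all other cases, apart from the boundary $\Lambda_p=0$, Theorem 2 gives regular weights whose profile is asymptotically flat in that norm.

### 4.4 Why the Factorial Dead Zone Is a Worst Case

In [1] the middle of the context is described as a dead zone of order $1/(H-1)!$. For $V_l=\gamma I$ this does not hold. The one-hop paths alone give $\rho\ge H\gamma$, and normalization costs only the exponential factor $(1+\gamma)^{-H}$. The factorial is instead the exact worst case over all weights.

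**Proposition 3.** *Let $H\ge2$ and $0<x_0<x_1\le1$. Every $V$ of gain $\gamma>0$ satisfies*

$$
\max_{x_0\le x\le x_1}\big\|q(\ln\tfrac1x)\big\|\ge\frac{2\gamma^H}{(H-1)!}\Big(\frac14\ln\frac{x_1}{x_0}\Big)^{H-1},
$$

*and equality holds for some $V$ with $d=2$.*

## 5 Initialization: Independent vs. Coupled Layers

### 5.1 An Explicit Network That Is Flat at Birth

For $\gamma<1$ there is an elementary construction in which all layers have the same scale. It covers a shorter range of lengths than Theorem 2. Identify $\mathbb R^d$ with $\mathbb C^{d/2}$.

**Proposition 4.** *Let $H\ge3$, $0<\gamma<1$ and $\omega=e^{2\pi\mathrm i/(H-1)}$, and let $U$ be unitary. The layers $V_l=-\gamma\omega^lU$ satisfy*

$$
|\rho(j)/\gamma-1|<2L\gamma^{H-2}\qquad(1\le j<L). \tag{7}
$$

*There is also a joint law under which each $V_l/\gamma$ is exactly Haar distributed on $SO(d)$ and, for fixed $H$ and $L$, (7) holds with probability tending to one as the even width $d\to\infty$.*

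Take the depth and length used in [1], $H=24$ and $L=2048$, with $\gamma=1/2$ and the Frobenius norm. The entries below are proved bounds (Appendix D).

| Value matrices | Influence of token $1$ relative to token $L-1$ |
|---|---|
| $V_l=\gamma I$, as in [1] | more than $10^5$ |
| Independent Haar rotations times $\gamma$ | more than $700$, as a ratio of root mean squares |
| Coupled rotations times $\gamma$, as in Proposition 4 | between $0.998$ and $1.002$ |

In the wide limit, the last two networks can have the same law in every individual layer. So the architecture and the layerwise laws together do not determine the tail. It depends on how the layers are coupled.

### 5.2 The Price of Sign Symmetry

Centred initializations are usually invariant under $V\mapsto-V=(-V_1,\dots,-V_H)$. This symmetry halves the threshold for $\ln L$, even when arbitrary dependence between layers is allowed.

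**Theorem 5.** *Fix $\gamma,\theta>0$.*

*(a) Let $\theta>2/(e\gamma)$ and fix $\Gamma>0$. There is $\eta>0$ such that the following holds for all sufficiently large $H$ and all $L\ge e^{\theta H}$. If $V$ has gain at least $\gamma$ and $\max_l\|V_l\|_{\rm op}\le\Gamma$, then $V$ or $-V$ satisfies (5) with $p=\infty$. Hence every sign-symmetric law on such weights produces the tail with probability at least $1/2$.*

*(b) Let $\theta<2/(e\gamma)$. There are $\kappa,c>0$ such that, for all sufficiently large $H$ and every even $d$, some $(\gamma,\kappa)$-regular $V$ and its negative both satisfy $|\rho(j)-1|\le e^{-cH}$ for all $j<L\le e^{\theta H}$.*

Propositions 3 and 4 and Theorem 5 are proved in Appendix D.

## 6 Conclusion and Future Work

In the Cesàro model, the primacy tail extends from positive scalar weights to all bounded value matrices of gain $\gamma$ once $(\ln L)/H$ exceeds $4/(e\gamma)$, and this constant cannot be lowered. Below the threshold, the value matrices can give the profile any continuous shape.

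Two questions remain open. The first is the sharp threshold when every layer is exactly $\gamma$ times an orthogonal matrix. For $\gamma<1$, our results place it between $\ln(1/\gamma)$ and $4/(e\gamma)$. The second is whether layers with standard Gaussian marginals can be coupled to cancel the tail.

## Limitations

Our model does not cover general content-dependent attention or positional encodings. The constant $\kappa$ is independent of depth, width and length, but it may grow as $\theta$ approaches the threshold. The constructions rely on precise cancellation, and we do not show that it survives training or low-precision arithmetic. We report no experiments.

---

## Appendix A. Kernel Identities

**Proof of (2).** For $|z|<1$ and $j\le i$, let

$$
G_{ij}=\mathbb E e^{z\tau_{ij}}=\prod_{m=j}^i(1-z/m)^{-1},
$$

and put $G_{j-1,j}=1$. Then $G_{ij}-G_{i-1,j}=zG_{ij}/i$, so $G_{ij}=1+z\sum_{m=j}^iG_{mj}/m$. Thus the lower-triangular matrix $R_{ij}=G_{ij}/i$ satisfies $R=M+zMR$, and $R=\sum_{r\ge0}z^rM^{r+1}$. Comparing coefficients gives

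$$
i\,(M^{r+1})_{ij}=\mathbb E\,\tau_{ij}^r/r!. \tag{8}
$$

Substituting into (1) proves (2). ∎

**Moments.** For real $z$ with $|z|\le j/2$,

$$
\big|\ln\mathbb Ee^{z\tau_{ij}}-z\ln(i/j)\big|\le\frac{|z|+2z^2}{j}. \tag{9}
$$

The product formula holds in this range. Now use $|-\ln(1-u)-u|\le u^2$ for $|u|\le\frac12$, together with $0\le\sum_{m=j}^i\frac1m-\ln\frac ij\le\frac1j$ and $\sum_{m\ge j}m^{-2}\le\frac2j$.

**Truncated exponentials.** Write $\exp_m(u)=\sum_{r\le m}u^r/r!$. For complex $u$ with $|u|\le m/8$,

$$
|e^u-\exp_m(u)|\le\frac{|u|^{m+1}e^{|u|}}{(m+1)!}\le\Big(\frac e8\Big)^{m+1}e^{m/4}e^{-|u|}\le\frac12e^{-|u|}. \tag{10}
$$

In particular, $\exp_m(u)\ne0$ in this disk.

**Realizing a polynomial.** A real polynomial $P$ of degree $H$, with $P(0)=1$ and leading coefficient $\gamma^H$, factors as $\prod_l(1+v_lz)$ with $v_l\in\mathbb C$ and $\prod_l|v_l|=\gamma^H$. Let $V_l$ be multiplication by $v_l$ on $\mathbb C^{d/2}$. This is $|v_l|$ times a rotation of $\mathbb R^d$, and the matrix polynomial in (1) is $P(z)I$.

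## Appendix B. Proof of Theorem 1

Fix $s\in(0,\theta)$, and put $T=sH$, $n=H-1$ and $\sigma=1/p$. By Hahn–Banach there is a real linear functional $\ell$ with $|\ell(A)|\le\|A\|$ for all $A$ and $\ell(P_H)=\|P_H\|$. The real polynomial $f=\ell\circ q$ has degree $n$ and leading coefficient at least $\gamma^H/n!$. By (2),

$$
\rho(j)\ge|\mathbb Ef(\tau_{Lj})|.
$$

For a polynomial $g$, write $S(g)=\max_{0\le t\le T}|g(t)|e^{-\sigma t}$.

**Step 1: $S(f)$ is large.** Let $t=\frac T2+\frac T4(w+w^{-1})$ with $w$ uniform on the unit circle. Then $t\in[0,T]$ has mean $T/2$. For any $\zeta\in\mathbb C$ we have $|t-\zeta|=\frac T4|w^2+bw+1|$ for some $b\in\mathbb C$. By Jensen's formula, the mean of $\ln|t-\zeta|$ is therefore at least $\ln(T/4)$. Factoring $f$ and averaging $\ln|f(t)|-\sigma t$ gives

$$
S(f)\ge\frac{\gamma^H}{n!}\Big(\frac T4\Big)^ne^{-\sigma T/2}=\exp\Big(H\Big[\ln\frac{e\gamma s}4-\frac{s}{2p}\Big]+O(\ln H)\Big). \tag{11}
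$$

**Step 2: $f$ varies slowly near its weighted maximum.** Markov's inequality states that a polynomial of degree at most $N$ on an interval of length $T$ satisfies $\max|g'|\le(2N^2/T)\max|g|$.

Put $m=\lceil8T\rceil+1$ and $R(t)=\exp_m(-\sigma t)$. By (10), on $[0,T]$ we have $\frac12e^{-\sigma t}\le R\le\frac32e^{-\sigma t}$ and $|R'|\le\frac32e^{-\sigma t}$. For $\deg g\le n$, apply Markov's inequality to $gR$ and use $g'R=(gR)'-gR'$. This gives

$$
S(g')\le\lambda S(g),\qquad\lambda=6(n+m)^2/T+3=O(H).
$$

Let $t_*$ attain $S(f)$. Iterating the inequality gives $|f^{(r)}(t_*)|\le\lambda^r|f(t_*)|$ for all $r$. By Taylor's formula, for every real $t$,

$$
|f(t)-f(t_*)|\le|f(t_*)|\big(e^{\lambda|t-t_*|}-1\big). \tag{12}
$$

**Step 3: actual tokens see this maximum.** Let $W$ be the set of integers $j$ with $t_*<\ln(L/j)\le t_*+H^{-2}$. These satisfy $e^{(\theta-s)H-1}\le j<L$. For large $H$ we have $|W|\ge Le^{-t_*}/(2H^2)$.

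For $j\in W$, put $X=\lambda(\tau_{Lj}-t_*)$. Since $\lambda=O(H)$, (9) gives $\mathbb Ee^{cX}\to1$ for $c=\pm1,\pm2$, uniformly in $j$, $L$ and $V$. Hence $\mathbb E(e^{\pm X}-1)^2\to0$, and

$$
\mathbb E(e^{|X|}-1)\le\mathbb E|e^X-1|+\mathbb E|e^{-X}-1|\to0.
$$

By (12), for large $H$ every $j\in W$ has $\rho(j)\ge\frac12|f(t_*)|=\frac12S(f)e^{\sigma t_*}$. Therefore

$$
\|\rho\|_p\ge\tfrac12S(f)e^{\sigma t_*}(|W|/L)^\sigma\ge S(f)/(4H^2).
$$

Choose $s<\theta$ so that the bracket in (11) exceeds $\Lambda_p-\varepsilon/2$. This proves (4).

**Step 4: later tokens have much less influence.** Write $\Lambda=\Lambda_p>0$. Since $\|P_r\|\le(\Gamma H)^r/r!$, for all $z>0$ and $t\ge0$ we have

$$
\|q(t)\|\le\Gamma H\sum_{r\ge0}\frac{(\Gamma H/z)^r}{r!}\,\frac{(zt)^r}{r!}\le\Gamma H\,e^{\Gamma H/z+zt}.
$$

Take $z=4\Gamma/\Lambda$ and $\eta=\min\{\Lambda/(4z),\Lambda/8,\theta/2\}$. If $j\ge e^{-\eta H}L$, then $j\ge e^{\theta H/2}$, and (9) gives $\mathbb Ee^{z\tau_{Lj}}\le2e^{z\eta H}$ for large $H$. Thus $\rho(j)\le2\Gamma He^{\Lambda H/2}$.

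On the other hand, (4) with $\varepsilon=\Lambda/8$ gives $e^{-\eta H}\|\rho\|_p\ge e^{3\Lambda H/4}$. This proves (5). ∎

## Appendix C. Proof of Theorem 2

Here $T=\theta H$, $\sigma=1/p$ and $D=d/dt$. Constants may depend on $p,\gamma,\theta,\varepsilon,\varphi$, but never on $H$, $d$, $i$ or $j$.

We build $q$ from a small polynomial of full degree, which carries the gain, and a polynomial of lower degree, which draws the target profile. Both may grow quickly beyond $T$. For small $j$, the variable $\tau_{ij}$ has a heavy enough tail to feel that growth. The first lemma removes this effect exactly.

### C.1 Correcting the First Tokens

**Lemma 6.** *Let $K\ge0$ and $\sigma\in[0,1]$, let $k\ge2K+2$ be an integer, and put $\mathcal D=\prod_{m=1}^k(1-D/m)$. Let $u$ be smooth on $[0,\infty)$, with $u$ and all its derivatives of at most polynomial growth. Suppose that*

$$
|u^{(r)}(t)|\le Ae^{\sigma t+K(t-T)_+}\qquad(t\ge0,\ 0\le r\le k).
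$$

*Then $|\mathbb E(\mathcal Du)(\tau_{ij})|\le2(k+1)e^kA\,(i/j)^\sigma$ for all $1\le j\le i\le e^T$.*

**Proof.** Any product of distinct factors of $\mathcal D$ has coefficients whose absolute values sum to at most $\prod_{m\le k}(1+1/m)=k+1$. Applied to $u$, it gives a function bounded by

$$
(k+1)A\big(e^{\sigma t}+e^{-KT}e^{(\sigma+K)t}\big).
$$

If $j>k$, then $\sigma+K\le k/2\le j/2$. By (9) and $(i/j)^K\le e^{KT}$, the expectation of this bound at $\tau_{ij}$ is at most $2(k+1)e^kA(i/j)^\sigma$.

Now let $j\le k$. For $v$ and $v'$ of polynomial growth, integration by parts gives

$$
\mathbb E\big[(v-v'/m)(t+\xi_m/m)\big]=\int_0^\infty(mv-v')(t+y)e^{-my}\,dy=v(t).
$$

So for each $m$ with $j\le m\le\min(i,k)$, the summand $\xi_m/m$ of $\tau_{ij}$ cancels the factor $1-D/m$. What remains is a product of the other factors applied to $u$. It is evaluated at $0$ if $i\le k$, where it is at most $(k+1)A$. If $i>k$, it is averaged over $\tau_{i,k+1}$, and the first case applies with $k+1$ in place of $j$. ∎

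### C.2 A Small Polynomial That Carries the Gain

**Lemma 7.** *There are $K,c_0>0$ such that, for large $H$, some polynomial $F(t)=\frac{\gamma^H}{H!}\prod_{l=1}^H(t-Hy_l)$ with all $y_l\in[0,\theta]$ vanishes at $0$ to order at least $2c_0H$ and satisfies, for each fixed $r$,*

$$
|F^{(r)}(t)|\le C_r\,e^{(\Lambda_p+\varepsilon/2)H}\,e^{\sigma t+K(t-T)_+}\qquad(t\ge0).
$$

**Proof.** Put $s=\min(\theta,2p)$, $\beta=\sigma s/2\le1$ and $c=\ln(s/4)-\beta$. Then $\Lambda_p=\ln(e\gamma)+c$. Let $\mu$ be the law of $y=\frac s2(1-\cos\psi)$, where $\psi$ has density $(1+\beta\cos\psi)/\pi$ on $[0,\pi]$. Put $\Psi(x)=\int\ln|x-y|\,d\mu(y)$.

The classical expansion

$$
\ln|\cos\chi-\cos\psi|=-\ln2-\sum_{m\ge1}\frac2m\cos m\chi\cos m\psi
$$

converges in $L^2(d\psi)$. For $x=\frac s2(1-\cos\chi)\in[0,s]$ it gives

$$
\Psi(x)=\ln(s/4)-\beta\cos\chi=c+\sigma x.
$$

If $s<\theta$, then $\beta=1$. In that case $\Psi$ is right-continuous at $s$, and for $x>s$ we have $\Psi'(x)\le\int(s-y)^{-1}d\mu=2/s=\sigma$. So in all cases $\Psi(x)\le c+\sigma x$ on $[0,\theta]$.

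As $\delta\downarrow0$, the continuous functions $\int\ln(|x-y|+2\delta)\,d\mu(y)$ decrease to $\Psi(x)$. By compactness, for some fixed $\delta>0$ this function lies below $c+\sigma x+\varepsilon/2$ on all of $[0,\theta]$.

Let $\nu$ be the law of $y$ rounded toward zero to a multiple of $\delta$. It has finite support and an atom at $0$. Choose $y_1,\dots,y_H$ by repeating each atom $a$ a total of $H\nu(\{a\})+O(1)$ times. This gives the required zero at the origin. Since rounding moves $y$ by at most $\delta$,

$$
\sum_l\ln(|x-y_l|+\delta)\le H\Big(c+\sigma x+\frac\varepsilon2+\frac{(x-\theta)_+}{\delta}\Big)+O(1) \tag{13}
$$

on $[0,\theta]$. The left side is $(H/\delta)$-Lipschitz, so (13) holds for all $x\ge0$.

The $r$th derivative of the product defining $F$ has at most $H^r$ terms, each omitting $r$ factors. Hence

$$
|F^{(r)}(Hx)|\le\delta^{-r}\,\frac{\gamma^HH^H}{H!}\prod_l(|x-y_l|+\delta).
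$$

Now use (13) and $H^H/H!\le e^H$, with $K=1/\delta$. ∎

### C.3 Polynomials That Draw the Target

Low-degree approximation of decaying exponentials is classical; see [13]. We need a version that also controls derivatives and Taylor coefficients.

**Lemma 8.** *For each integer $a\ge1$ there are constants $K_a,B_a$ and real polynomials $g_{a,H}$ of degree at most $H/3$ with the following properties.*

*(i) $|g_{a,H}^{(r)}(0)|\le B_a^r$ for all $r\ge0$.*

*(ii) For each fixed $r$, $\ \sup_{t\ge0}e^{-K_a(t-T)_+}\,|D^r(g_{a,H}(t)-e^{-at})|\to0$ as $H\to\infty$.*

**Proof.** Put $\Theta=\theta+1$ and fix an integer $m\ge9a\Theta$. The Fejér kernel defines a polynomial $Y$ of degree $m-1$ by

$$
Y(\Theta\sin^2\psi)=\Big(\frac{\sin m\psi}{m\sin\psi}\Big)^2.
$$

It has $Y(0)=1$ and $Y'(0)=-b$, where $b=(m^2-1)/(3\Theta)$, and $0\le Y<1$ on $(0,\Theta]$. Hence $Y(x)\le e^{-c_1x}$ on $[0,\Theta]$ for some $c_1>0$. Choose $B$ such that $|Y^{(r)}(0)|$ and $|Y^{(r)}(\Theta)|$ are at most $B^r$ for all $r\ge0$.

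Put $N=\lfloor aH/b\rfloor$ and $g(t)=g_{a,H}(t)=Y(t/H)^N$. Its degree is at most $3a\Theta H/(m+1)\le H/3$. Its Taylor coefficients are dominated by those of $e^{BNt/H}$. This proves (i) with $B_a=Ba/b$.

We have $g(t)\to e^{-at}$ locally uniformly on $\mathbb C$, and so the derivatives also converge locally uniformly. For fixed $r$ and large $H$, $g^{(r)}(t)$ equals $Y(t/H)^{N-r}$ times a polynomial in $t/H$ whose degree and coefficients are bounded independently of $H$. Thus $|g^{(r)}(t)|\le C_re^{-c_2t}$ on $[0,\Theta H]$ for some $c_2>0$. The error therefore tends to zero uniformly on that interval.

For $x\ge\Theta$, Taylor's formula gives $|Y(x)|\le e^{B(x-\Theta)}$. With $K_a=1+Ba/b$, it follows for $t\ge\Theta H$ that

$$
|g^{(r)}(t)|\le C_re^{K_a(t-\Theta H)}=C_re^{-K_aH}e^{K_a(t-T)}.
$$

The function $D^re^{-at}$ also tends to zero uniformly on this range. This proves (ii). ∎

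### C.4 Assembling the Network

Choose a real polynomial $\sum_a\varphi_ax^a$ within $\varepsilon/2$ of $\varphi$ on $[0,1]$. If $\varphi$ is constant, use $\varphi$ itself. Increase $K$ in Lemma 7 so that it exceeds the finitely many relevant $K_a$. Then fix $k$ and $\mathcal D$ as in Lemma 6. Define

$$
G=\varphi_0+\sum_{a\ge1}\frac{\varphi_a\,g_{a,H}}{\prod_{m\le k}(1+a/m)},\qquad Q_0(t)=1+\int_0^t\mathcal DG,\qquad Q=Q_0+\mathcal DF,
$$

and put $P(z)=\sum_rQ^{(r)}(0)z^r$.

For large $H$, we have $\deg Q_0\le H/2$, and $\mathcal DF$ vanishes at $0$ to order at least $c_0H$. So $P$ has degree $H$, constant term $1$ and leading coefficient $\gamma^H$. Realize it by multipliers $v_l$ as in Appendix A. The profile polynomial of this network is $Q'I$, where $Q'=\mathcal DG+\mathcal DF'$.

Apply Lemma 6 to $F'$. Apply it also, with $\sigma=0$, to each $g_{a,H}-e^{-at}$. Since $\mathcal De^{-at}=\prod_{m\le k}(1+a/m)\,e^{-at}$, we obtain, uniformly for $j<L\le e^T$,

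$$
\mathbb EQ'(\tau_{Lj})=\sum_a\varphi_a\,\mathbb Ee^{-a\tau_{Lj}}+o(1)+O\Big(e^{(\Lambda_p+\varepsilon/2)H}(L/j)^\sigma\Big).
$$

Moreover,

$$
\mathbb Ee^{-a\tau_{Lj}}=\prod_{m=j}^L\frac m{m+a}=\prod_{u=0}^{a-1}\frac{j+u}{L+1+u}=(j/L)^a+O(a^2/L).
$$

Since $\rho(j)=|\mathbb EQ'(\tau_{Lj})|$, this proves (6) for large $H$ and $\kappa$. If $\varphi$ is constant, only the error from $F$ is present.

### C.5 The Layers Neither Explode nor Vanish

**Upper bound on $|v_l|$.** Lemma 8(i) gives $|Q_0^{(r)}(0)|\le C^r$ for all $r$. Also,

$$
|F^{(r)}(0)|\le\gamma^H\frac{(\theta H)^{H-r}}{(H-r)!}\le(\gamma e^\theta)^H\qquad(0\le r\le H).
$$

So $|(\mathcal DF)^{(r)}(0)|\le(k+1)(\gamma e^\theta)^H$, and this derivative vanishes for $r<c_0H$. After enlarging $C$, we have $|Q^{(r)}(0)|\le C^r$ for all $r$. Hence $|P(z)-1|<1$ whenever $|z|<1/(2C)$. The zeros of $P$ are the points $-1/v_l$, so $|v_l|\le2C$.

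**The zeros of $Q$.** Suppose $u$ has degree $H$ and all its zeros lie in $|t|\le r_0$. Then $|u'/u|<1$ for $|t|>r_0+H$, so all zeros of $u-u'/m$ lie in $|t|\le r_0+H$. Applying this $k$ times places the zeros of $\mathcal DF$ in $|t|\le(\theta+k)H$. For $|t|=xH$ with $x\ge2(\theta+k)$, it follows that

$$
|\mathcal DF(t)|\ge\frac{\gamma^H}{H!}\Big(\frac{xH}2\Big)^H\ge\Big(\frac{\gamma x}2\Big)^H,\qquad |Q_0(t)|\le\sum_{r\le H/2}\frac{(CxH)^r}{r!}\le x^{H/2}e^{CH}.
$$

The first bound exceeds the second once $x$ exceeds a constant. So all zeros of $Q$ lie in a disk $|t|\le R_0H$, with $R_0$ independent of $H$.

**Lower bound on $|v_l|$.** We use the Grace–Walsh–Szegő theorem [9]: if $\Phi$ is a symmetric polynomial that is affine in each variable, and $\zeta_1,\dots,\zeta_H$ lie in a closed disk, then $\Phi(\zeta_1,\dots,\zeta_H)=\Phi(\zeta,\dots,\zeta)$ for some $\zeta$ in that disk.

Write $Q=\frac{\gamma^H}{H!}\prod_l(t-\zeta_l)$. For fixed $z\neq0$, the number $P(z)=\sum_rz^rQ^{(r)}(0)$ is such a function of the $\zeta_l$. Hence, for some $|\zeta|\le R_0H$,

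$$
P(z)=\gamma^H\sum_{r=0}^Hz^r\frac{(-\zeta)^{H-r}}{(H-r)!}=(\gamma z)^H\exp_H(-\zeta/z).
$$

By (10), this is nonzero when $|z|\ge8R_0$. Thus $|v_l|>1/(8R_0)$. Taking $\kappa\ge\max(2C,8R_0)$ completes the proof of Theorem 2. ∎

## Appendix D. The Dead Zone and Initialization

**Proof of Proposition 3.** Chebyshev's theorem states that, on an interval of length $\Delta$, the least supremum norm of a real monic polynomial of degree $n\ge1$ is $2(\Delta/4)^n$. Apply it to the polynomial $f=\ell\circ q$ of Appendix B, with $\Delta=\ln(x_1/x_0)$. For equality, take $q$ to be $\gamma^H/(H-1)!$ times the extremal polynomial, and realize $P(z)=1+\sum_rq^{(r)}(0)z^{r+1}$ as in Appendix A. ∎

**Proof of Proposition 4.** The layers commute, and $\prod_{l=1}^{H-1}(1-\omega^lw)=1-w^{H-1}$. Hence

$$
P(z)=(I-\gamma\omega zU)\big(I-(\gamma zU)^{H-1}\big).
$$

For $j<L$, the linear term contributes $-\gamma\omega U$ to $LJ_{Lj}$. Every entry of a power of $M$ lies in $[0,1]$, so the two higher terms contribute at most $L(1+\gamma)\gamma^{H-1}$ in norm. This gives (7), with slack independent of $d$.

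For the Haar statement, let $U$ be diagonal with the $(d/2)$th roots of unity as its entries. Each rotation $-\omega^lU$ has $d/2$ rotation angles in $[0,\pi]$, and their empirical law tends to the uniform law. The same holds in probability for a Haar matrix $O_l\in SO(d)$ [14].

After sorting the two lists of angles, their largest difference therefore tends to zero in probability. By the normal form for rotations, some orthogonal conjugate $\widetilde O_l$ of $O_l$ satisfies $\|\widetilde O_l+\omega^lU\|_{\rm op}\to0$ in probability.

Let $W$ be an independent Haar matrix in $O(d)$, and put $V_l=\gamma W\widetilde O_lW^\top$. Each $V_l/\gamma$ is a uniformly random conjugate of $O_l$, so it is Haar on $SO(d)$. The calculation above applies equally to the layers $-\gamma W\omega^lUW^\top$. For fixed $H$ and $L$, the blocks (1) are Lipschitz in the bounded layers in operator norm, uniformly in $d$. So (7) holds with probability tending to one. ∎

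**The table in Section 5.1.** For $L=2048$ we have $\mathbb E\tau_{L1}=\sum_{m\le L}1/m>8.2$. By (8), with Jensen's inequality for the first bound,

$$
L(M^r)_{L1}\ge\frac{8.2^{\,r-1}}{(r-1)!},\qquad L(M^r)_{L,L-1}\le\frac r{2047^{\,r-1}}.
$$

For $V_l=I/2$, the term $r=8$ gives $\rho(1)\ge\binom{24}82^{-8}\,8.2^7/7!>1.4\times10^6$, while $\rho(L-1)<12.1$.

For independent Haar rotations in even dimension, flipping the sign of one layer preserves the law. Products over distinct sets of layers are therefore orthogonal in expectation, and

$$
\mathbb E\rho(j)^2=\sum_{r=1}^{24}\binom{24}r4^{-r}\big(L(M^r)_{Lj}\big)^2.
$$

The term $r=6$ gives $(\mathbb E\rho(1)^2)^{1/2}>1750$, while $(\mathbb E\rho(L-1)^2)^{1/2}<2.5$.

In the third row, the right side of (7) equals $2^{-10}$.

**Proof of Theorem 5.** The profile polynomial of $-V$ is $-q(-t)$. So the two networks together test $q$ on a symmetric interval.

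*(a)* Fix $s$ with $2/(e\gamma)<s<\theta$, and run Appendix B with $\sigma=0$ on $[-sH,sH]$. The interval is twice as long, so Step 1 gives

$$
\max|f|\ge\frac{\gamma^H}{n!}\Big(\frac{sH}2\Big)^n=e^{\Lambda H+O(\ln H)},\qquad\Lambda=\ln\frac{e\gamma s}2>0.
$$

Markov's inequality gives (12) at a maximizer $t_*$, with $\lambda=n^2/(sH)$. Replacing $V$ by $-V$ if necessary, we may assume $t_*\ge0$. Steps 3 and 4 now apply with this $\Lambda$.

*(b)* Put $\Lambda=\ln(e\gamma\theta/2)<0$ and $\varepsilon=|\Lambda|$. In the proof of Lemma 7, take $\mu$ to be the arcsine law on $[-\theta,\theta]$. By the same expansion, its potential on that interval is $\ln(\theta/2)$. The same rounding gives a polynomial $F$, with $|y_l|\le\theta$ and a zero of order at least $2c_0H$ at the origin. Both $F(t)$ and $F(-t)$ satisfy the derivative bound of Lemma 7, with $\sigma=0$ and $\Lambda$ in place of $\Lambda_p$.

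Let $\widetilde{\mathcal D}=\prod_{m\le k}(1-D^2/m^2)$ and $Q(t)=1+t+\widetilde{\mathcal D}F(t)$. The operator $\widetilde{\mathcal D}$ commutes with reflection and equals $\mathcal D\prod_{m\le k}(1+D/m)$. So both $Q'(t)-1$ and $Q'(-t)-1$ have the form $\mathcal Du$, where $u$ satisfies the hypothesis of Lemma 6 with $A=O(e^{\Lambda H/2})$. Both profiles are therefore $1+O(e^{\Lambda H/2})$. Section C.5 applies with $2k$ first-order factors in place of $k$, and gives regularity. ∎

## Appendix E. From a Full Softmax Decoder to the Matrix Model

Consider a pre-norm causal decoder without positional encoding. Allow multi-head softmax attention with arbitrary weights, and differentiable tokenwise normalizations and MLPs. Evaluate it at a prompt whose embeddings are all equal. Linearization about a constant background is also used in [5, 6].

By induction over sublayers, all positions have the same hidden state. Every attention row is therefore uniform, whatever the query and key matrices are. All value vectors in a head equal some $v$. The derivative through the attention weights $a_{ij}$ is then $\sum_j(\mathrm da_{ij})\,v=0$, because each row sums to one.

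Thus attention sublayer $l$ has Jacobian exactly $I+M\otimes C_l$. Here $C_l$ is the sum over heads of the output–value products, multiplied by the derivative of the normalization. The following residual MLP sublayer has Jacobian $I\otimes B_l$.

If the $B_l$ are invertible, put $S_l=B_l\cdots B_1$ and $S_0=I$. The full Jacobian is

$$
(I\otimes S_H)\,(I+M\otimes V_H)\cdots(I+M\otimes V_1),\qquad V_l=S_{l-1}^{-1}C_lS_{l-1}.
$$

The outer factor only changes the probe vector and the overall scale. So Theorem 1 applies to the probe profile of such a decoder, trained or not, with its hypotheses imposed on these $V_l$.

Conversely, every $V$ arises in this way from an RMSNorm decoder of width $d+1$. Use the constant embedding $\sqrt{d+1}\,e_{d+1}$, output–value products $V_l\oplus0$, and MLPs with zero output. The hidden state never changes, and the derivative of RMSNorm there is the projection onto the first $d$ coordinates. The off-diagonal Jacobian blocks are then $J_{ij}\oplus0$.

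## References

1. B. D. Chowdhury. Lost in the Middle at Birth: An Exact Theory of Transformer Position Bias. arXiv:2603.10123, 2026.
2. N. F. Liu, K. Lin, J. Hewitt, A. Paranjape, M. Bevilacqua, F. Petroni and P. Liang. Lost in the Middle: How Language Models Use Long Contexts. *TACL* 12, 2024.
3. X. Wu, Y. Wang, S. Jegelka and A. Jadbabaie. On the Emergence of Position Bias in Transformers. *ICML*, 2025.
4. H. Herasimchyk, R. Labryga, T. Prusina and S. Laue. A Structural Theory of Position Bias in Transformers. arXiv:2602.16837, 2026.
5. S. Xiang. A Conditional No-Hair Theorem for Transformers: How Language Models Forget Their Prompt. arXiv:2610.24133, 2026.
6. M. Duerinckx, B. Geshkovski and S. Rossi. Kinetic Theory for Transformers and the Lost-in-the-Middle Phenomenon. arXiv:2605.09213, 2026.
7. C. Huan and H. Yuan. An Adjoint-Sensitivity Framework for Lost-in-the-Middle Phenomena in Causal Residual Transformers. arXiv:2607.17696, 2026.
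8. J. Wu, D. Guo and S.-M. Yiu. Bias by Necessity: Impossibility Theorems for Sequential Processing with Convergent AI and Human Validation. arXiv:2605.08716, 2026.
9. Q. I. Rahman and G. Schmeisser. *Analytic Theory of Polynomials.* Oxford University Press, 2002.
10. E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
11. P. R. Halmos. Capacity in Banach Algebras. *Indiana Univ. Math. J.* 20, 1971.
12. A. Brown, P. R. Halmos and A. L. Shields. Cesàro Operators. *Acta Sci. Math. (Szeged)* 26, 1965.
13. S. Sachdeva and N. K. Vishnoi. Faster Algorithms via Approximation Theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.
14. P. Diaconis and M. Shahshahani. On the Eigenvalues of Random Matrices. *J. Appl. Probab.* 31A, 1994.
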